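# The Scenario Complexity of Online POMDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

DESPOT plans in a partially observable Markov decision process (POMDP) by simulating sampled scenarios. It competes with every policy tree of size $n$ using a number of scenarios nearly linear in $n$. Since an online planner executes only the first action of its plan, fewer scenarios might suffice. We study when they do, for planners that access the belief through samples. Let $A$ be the action set and $D$ the horizon, let total rewards lie in $[0,1]$, and let $n$ be large and the permitted loss $\varepsilon$ small. If $D\ge3$ and $|A|^D\ge(\ln n)^{50}$, then $\Theta(n\ln|A|/\varepsilon^2)$ scenarios are necessary and sufficient. Choosing one action is then as hard as learning the whole policy, even with known deterministic dynamics. For every fixed $D\ge2$ and fixed small $\varepsilon$, the number of scenarios required is
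$$n\cdot\min\bigl\{1,\ |A|^{(D-2)/2}/\ln n\bigr\},$$
up to factors polylogarithmic in $|A|$. In both the upper and the lower bound, the square root comes from the approximate degree of the OR function.

## 1. Introduction

Large POMDPs are usually solved online, by simulating possible futures from the current belief. DESPOT (Somani et al., 2013; Ye et al., 2017) draws $K$ scenarios and searches the tree of $O(|A|^DK)$ nodes that they generate. Its guarantee depends on the size of a good policy and not on the number of states. At fixed accuracy and depth, $K=O(n\ln(n|A||Z|))$ scenarios suffice to compete with all policy trees of size $n$, where $Z$ is the observation set.

How far can this bound be reduced? Learning a policy with $n$ independent decisions takes $\Omega(n)$ samples, but an online planner never has to learn one. It makes the current decision, receives an observation, and draws new scenarios. It only needs to know whether a good continuation *exists*, which may be detectable long before one can be found. To our knowledge, the best lower bound that earlier work yields for online planning is $\Omega(n/\ln n)$, by reduction from estimating the distance between two distributions.

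This paper shows that the answer is governed by the number of action sequences. For $D\ge3$, once $|A|^D$ exceeds a fixed power of $\ln n$, online planning saves only a constant factor over policy learning. With two actions, a horizon of order $\ln\ln n$ is enough. At a fixed horizon, we identify the best possible saving up to factors polylogarithmic in $|A|$: it is $\ln n/|A|^{(D-2)/2}$ whenever this ratio exceeds one. We also show that DESPOT itself needs linearly many scenarios already at horizon two.

The two sides of the argument are dual. A maximum of $M$ numbers can be approximated by a polynomial of degree about $\sqrt M$, and by none of much lower degree. Our hard POMDPs use the second fact to hide whether any of $M$ branches is good. Our planner uses the first to write a lookahead value as a sum of terms that each involve few nodes. It then predicts what each term would be on a larger sample.

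Section 2 gives the model and related work, and Section 3 states the results. Sections 4 and 5 present the hard POMDPs and the planner. Section 6 discusses limitations, and Section 7 concludes. The proofs are in the appendix.

## 2. Background

### 2.1 Online POMDP Planning

We consider finite POMDPs $(S,A,Z,T,O,R)$ with $|A|\ge2$, initial belief $b_0$, and horizon $D$. The sets $S$ and $Z$ may be arbitrarily large. Rewards are nonnegative and total at most $1$ on every trajectory.

A *default policy* $\pi_0$ maps histories to actions. A *policy tree* prescribes an action at each internal node, branches on observations, and follows $\pi_0$ everywhere else. Its *size* is its number of internal nodes. Let $V_n$ be the largest value of a tree of size at most $n$.

A *scenario* consists of a state drawn from a belief and independent random numbers that drive the simulator. It determines the observations and rewards under every action sequence.

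A planner with *budget* $K$ receives, before each action, $K$ independent scenarios from the exact current belief. It may simulate them freely and has unlimited memory and computation. It is *$(n,\varepsilon)$-competitive* if its expected total reward is at least $V_n-\varepsilon$ for every POMDP and default policy with the given $A$ and $D$. The *scenario complexity* $K^*=K^*(n,|A|,D,\varepsilon)$ is the least budget of such a planner.

Throughout, $c$, $C$ and $n_0$ denote positive absolute constants.

### 2.2 Related Work

Kearns et al. (1999) and Ng and Jordan (2000) bound the number of scenarios needed to evaluate a whole policy class. Ye et al. (2017) obtain bounds in terms of the size of a single competitor, and Luo et al. (2019) extend them to importance sampling. Lim et al. (2023) analyze weighted particles under a bound on likelihood ratios. These are upper bounds. The lower bound of Kearns et al. (2002) is exponential in the horizon, but it counts simulator calls and does not involve policy size.

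With two steps and two actions, planning contains the problem of estimating the $L_1$ distance between distributions on $n$ points. This takes $\Theta(n/\ln n)$ samples at constant accuracy (Valiant & Valiant, 2011; Jiao et al., 2018). Our Lemma 4.3 is a version of that lower bound, built from the priors of Wu and Yang (2019). Kong et al. (2020) and Lee et al. (2023) compare value estimation with policy learning in linear contextual bandits. Our results concern what happens when further decisions lie between observations.

We use the approximate degree of OR (Nisan & Szegedy, 1994) and its dual form as bounded indistinguishability (Bogdanov et al., 2016). Our weights are a shifted form of the smoothed Good–Toulmin estimator (Good & Toulmin, 1956; Orlitsky et al., 2016). Hao et al. (2018) emulate a larger sample for additive properties of a distribution. A recent preprint on optimal stopping (arXiv:2612.47818) estimates tree-indexed expansions with signed measures built from independent Poisson blocks. In our planner all nodes share the same two samples, which is what gives the exponent $(D-2)/2$.

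## 3. Scenario Complexity

The first result identifies a range in which online planning is as hard as policy learning.

**Theorem 3.1.** *Let $n\ge n_0$, $\varepsilon\le1/300$, $D\ge3$, and $|A|^D\ge(\ln n)^{50}$. Then*
$$c\,\frac{n\ln|A|}{\varepsilon^2}\le K^*\le C\,\frac{n\ln|A|}{\varepsilon^2}.$$
*The upper bound needs neither condition on $D$.*

The upper bound is a routine uniform convergence argument for a planner that learns one tree and follows it. The contribution is the lower bound. The next theorem covers the range in which a saving is possible.

**Theorem 3.2.** *Let $n\ge n_0$, $\varepsilon\le1/300$, $D\ge2$, and $\sigma=|A|^{(D-2)/2}$. Then*
$$c\,n\min\Bigl\{\frac{\sigma}{\ln n},\frac1{\ln\ln n}\Bigr\}\le K^*\le\Bigl(\frac{D\ln|A|}{\varepsilon}\Bigr)^{CD}\,\frac{n\sigma}{\ln n}.$$

If the minimum is attained by its second term, then $\ln\ln n=O(D\ln|A|)$. So for fixed $D$ and $\varepsilon$, the two theorems give $K^*=n\min\{1,\sigma/\ln n\}$ up to factors polylogarithmic in $|A|$. For two actions and fixed $\varepsilon$, they give $K^*=o(n)$ when $D\le c\ln\ln n/\ln\ln\ln n$, and $K^*=\Theta(n)$ when $D\ge C\ln\ln n$.

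Both lower bounds hold even if the planner knows $T$, $O$ and $R$, transitions and observations are deterministic, and an exactly optimal policy has size at most $n$.

The saving in Theorem 3.2 is not available to DESPOT, which maximizes the empirical value minus $\lambda$ times the policy size.

**Proposition 3.3.** *Let $K\le(n-1)/16$ and $\lambda\ge0$. There is a POMDP with three actions and horizon two on which exact maximization of the DESPOT objective earns at most $V_n-1/16$ in expectation.*

Finally, the two factors in the tree size $O(|A|^DK)$ are needed simultaneously, up to $|A|^2$ and logarithms.

**Proposition 3.4.** *Let $D\ge2$, $n\ge\max\{n_0,2D\}$, and $\varepsilon\le1/300$. An $(n,\varepsilon)$-competitive planner that accesses $T$ only by sampling successors of state–action pairs of its choice needs at least $c|A|^{D-2}n/\ln n$ samples before its first action, in the worst case.*

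## 4. Hard POMDPs

### 4.1 Hiding a Good Branch

A *task* is a deterministic model that emits an initial observation, together with two priors $\mathcal P_0,\mathcal P_1$ over its initial belief. It has *length* $\ell$ if it lasts $\ell$ steps, and *size* $s$ if every policy for it needs at most $s$ internal nodes. It has *gap* $\Delta$ if, for some $v\in[0,1-\Delta]$, a belief drawn from $\mathcal P_\theta$ always has optimal value within $\Delta/8$ of $v+\theta\Delta$.

Draw a belief from $\mathcal P_\theta$ and then independent states from that belief. The priors are *$(k,\delta)$-hidden* if, for every sample size at most $k$, the laws of the sample for $\theta=0$ and $\theta=1$ are within $\delta$ in total variation.

We embed a task in a POMDP as follows. The first action either takes a safe reward or enters one of $u$ *rooms*, chosen uniformly and observed. The next $j$ actions select one of $M$ *doors*. Behind the door, the agent plays one of $r$ copies of the task, again chosen uniformly and observed.

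Each door of each room has a hidden bit that selects the prior for its copies. A room is good when one of its bits is $1$. We choose the bits so that no $L\approx\sqrt{M/6}$ of them reveal whether good rooms are common.

**Lemma 4.1.** *Take a $(k,\delta)$-hidden task of length $\ell$, size $s$ and gap $\Delta$. Let $L,j\ge0$, $r\ge1$ and $u\ge288$ be integers such that $M=6L^2+1\le|A|^j$ and*
$$u\Bigl[\bigl(Mr(\delta+e^{-k})\bigr)^{L+1}+e^{-rk/8}\Bigr]\le\frac14.\tag{1}$$
*Every planner with budget at most $urk/64$ loses at least $\Delta/32$ in expectation on some POMDP of horizon $1+j+\ell$ that has an optimal policy of size at most $1+u(j+rs)$.*

Without doors, a planner could pool rare, informative rooms. The exponent $L+1$ makes such rooms too rare to appear in the sample.

### 4.2 Two Tasks

The first task is a bandit problem and leads to Theorem 3.1. The second is a prediction problem and leads to Theorem 3.2.

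**Lemma 4.2.** *Let $j\ge1$, $B=|A|^j$ and $\Delta\le1/2$. Some task of length $j$, size $j$ and gap $\Delta$ is $(\ln B/(8\Delta^2),\,B^{-1/4})$-hidden.*

**Lemma 4.3.** *For every sufficiently large integer $H$ and every integer $s\in[H^6,e^{H/4}]$, some task of length $1$, size $s$ and gap at least $1/8$ is $(s/(200H),\,e^{-H/2})$-hidden.*

## 5. Online Planning with Fewer Scenarios

We first define a lookahead estimate that uses linearly many scenarios. We then estimate its mean from a sample that is $t$ times smaller. Set $\eta=\varepsilon/(20D^2)$.

### 5.1 Truncated Values

Take the current history as the root, with $d\le D$ steps left. A scenario $\phi$ *reaches* a history $h$ if the actions of $h$ produce the observations of $h$ under $\phi$. Let $p(h)$ be the probability of this event. Write $h_{a,\phi}$ for the child of $h$ that $\phi$ reaches under action $a$.

Let $G(h,\phi)$ be the total reward, under $\phi$, of taking the actions of $h$ and then following $\pi_0$. Put $g(h,a,\phi)=G(h_{a,\phi},\phi)-G(h,\phi)\in[-1,1]$. For a threshold $\tau\in(0,1]$, define
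$$Q_\tau(h,a)=\mathbb E\bigl[g(h,a,\phi)+U_\tau(h_{a,\phi})\mid\phi\text{ reaches }h\bigr].$$
Here $U_\tau(h)=0$ if $h$ has depth $d$ or $p(h)<\tau$, and $U_\tau(h)=\max_aQ_\tau(h,a)$ otherwise. Thus $U_\tau(h)\in[0,1]$ is the best gain over $\pi_0$ among policies that depart from $\pi_0$ only where $p\ge\tau$.

### 5.2 A Lookahead of Low Degree

We replace the maximum by a polynomial.

**Lemma 5.1.** *There is a polynomial $P:[-1,2]^A\to[0,1]$ that is within $\eta$ of $\max_ax_a$ clipped to $[0,1]$. Its degree is at most $k=\lceil C\sqrt{|A|}\,\eta^{-3}\ln(|A|/\eta)\rceil$, and its coefficients have absolute sum at most $(9|A|)^k$.*

A *sample of intensity $\kappa$* consists of $\mathrm{Poi}(\kappa)$ independent scenarios, each with an independent uniform *stamp* in $[0,1]$. We call these pairs *points* and write $\mathbb E_\kappa$ for expectation over the sample.

Set $m=\lceil CD\eta^{-2}\ln(D|A|/\eta)\rceil$, with $C$ large. The *particles* of $h$ are the $m$ earliest points that reach $h$, or all such points if there are fewer. We call $h$ *full* if it has $m$ particles. The root is a *node*. So is $h_{a,\phi}$, whenever $h$ is a node of depth less than $d-1$ and $\phi$ is one of its particles. There are at most $(|A|m)^D$ nodes.

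At a full node, define
$$\hat Q(h,a)=\frac1m\sum_{\text{particles }\phi\text{ of }h}\bigl[g(h,a,\phi)+\hat U(h_{a,\phi})\bigr],\qquad\hat U(h)=P\bigl(\hat Q(h,\cdot)\bigr),$$
except that at depth $d-1$ we use the exact maximum in place of $P$. At depth $d$, and at nodes that are not full, both quantities are zero. Write $\hat Q(a)$ and $Q_\tau(a)$ for the values at the root.

**Lemma 5.2.** *For every action $a$,*
$$Q_\tau(a)-(2D+3)\eta\le\mathbb E_{2m/\tau}\hat Q(a)\le Q_{\tau/8}(a)+(2D+3)\eta.$$

An *address* is a sequence of pairs (action, particle index). It identifies a node, unless one of the particles it names is missing. For a prefix-closed set $I$ of addresses, an *$I$-local* function is a function of the particle lists at these addresses, with values in $[-1,1]$.

**Lemma 5.3.** *Let $q=3k^{D-2}$. Then $\hat Q(a)=\sum_ic_if_i$, where $f_i$ is $I_i$-local, $|I_i|\le q$, and $\sum_i|c_i|\le(18|A|)^q$. The $c_i$ and $I_i$ do not depend on the sample.*

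### 5.3 Extrapolation

Let $R_I$ be the region inspected to find the particles at $I$. It consists of all pairs $(\phi,y)$ such that $\phi$ reaches a node $h$ addressed by $I$, and either $h$ is not full or $y$ is at most the stamp of its last particle.

Take two independent samples of intensity $\kappa$, and build the nodes from the first. Let $N_I\le m|I|$ and $N'_I$ be the numbers of points of the two samples in $R_I$. For $t\ge2$ and $\rho\ge4mq$, define the signed weight
$$W_I=t^{N_I}\,(2-t)^{N'_I}\,\omega(N'_I),\qquad\text{where }\omega(i)=\Pr[\mathrm{Poi}(\rho)>i+4mq].$$

**Lemma 5.4.** *If $|I|\le q$ and $f$ is $I$-local, then $|W_I|\le e^{2t\rho}$ and*
$$\bigl|\mathbb E_\kappa[fW_I]-\mathbb E_{t\kappa}[f]\bigr|\le e^{8mq-\rho/2}.$$

Put $Y_a=\sum_ic_if_iW_{I_i}$. This estimate has small bias but may be very large. Let $F_a$ be its expectation over the stamps, with the two sets of scenarios held fixed.

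**Lemma 5.5.** $\operatorname{Var}F_a\le16\,\|Y_a\|_\infty^2\,(|A|m)^{2D}/\kappa$.

### 5.4 The Planner

Set
$$\rho=16mq+2\ln\bigl((18|A|)^q/\eta\bigr),\qquad t=\frac{\ln n}{12\rho}.$$
If $t<2$, use the planner of Theorem 3.1. Otherwise, at step $i=0,\dots,D-1$:

1. Set $\tau_i=8^{-i}\varepsilon/(2n)$ and $\kappa=2m/(t\tau_i)$.
2. Draw two independent sets of $\mathrm{Poi}(\kappa)$ scenarios. If this would take more than $4\kappa$ scenarios in total, act arbitrarily.
3. Otherwise, execute an action that maximizes $F_a$.

## 6. Discussion

The lower bounds in Theorems 3.1 and 3.2 cover likelihood weighting and repeated simulation from sampled states, since the planner may know the model. They do not cover planners that can evaluate $b_0$ directly, and the hard instances have very large state spaces. They do extend to discounting. Delaying every payment by the remainder of the horizon and then repeating it forever multiplies all values, and hence the loss, by $\gamma^D/(1-\gamma)$.

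The planner of Section 5 establishes a bound on scenarios. Its constants are large, and we make no claim about its running time or practical performance. The factor $(D\ln|A|/\varepsilon)^{CD}$ leaves two questions open: the exact dependence on $\varepsilon$ in the sublinear range, and a factor $\ln\ln\ln n$ in the critical horizon for two actions.

## 7. Conclusions

For planners that sample the belief, the linear dependence on policy size in the DESPOT guarantee can be improved by at most a logarithmic factor. At fixed horizon and accuracy, the available improvement falls as $|A|^{-(D-2)/2}$, up to factors polylogarithmic in $|A|$. It disappears when $D\ge3$ and $|A|^D\ge(\ln n)^{50}$.

## Appendix A. Proofs

We use the following standard facts.

- **Duality.** Suppose that a continuous function $f$ on a compact set is at uniform distance $E$ from the polynomials of degree at most $L$. Then two probability measures agree on these polynomials and give $f$ means that differ by $2E$. This follows from the Hahn–Banach and Riesz theorems.
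- **Markov's polynomial inequality.** A polynomial of degree $H$ bounded by $B$ on an interval of length $w$ has derivative bounded by $2H^2B/w$ there.
- **Degree of OR** (Nisan & Szegedy, 1994). A polynomial within $1/3$ of OR on $\{0,1\}^M$ has degree at least $\sqrt{M/6}$.
- **Poisson processes** (Last & Penrose, 2017, Chapters 4 and 18). Let $\Pi$ have finite intensity measure $\mu$. For bounded $\psi$ and $F$, the Mecke formula and the Poincaré inequality state that
$$\mathbb E\sum_{\xi\subseteq\Pi,\,|\xi|=i}\psi(\xi,\Pi\setminus\xi)=\frac1{i!}\int\mathbb E\,\psi(\xi,\Pi)\,\mu^i(d\xi),$$
$$\operatorname{Var}F(\Pi)\le\int\mathbb E\bigl(F(\Pi+\delta_x)-F(\Pi)\bigr)^2\mu(dx).$$

### Proof of Lemma 4.1

*Mixing.* Draw $r$ beliefs independently from one of two $(k,\delta)$-hidden priors, and mix them uniformly, recording the index in the state. The resulting priors are $(rk/8,\ r(\delta+e^{-k}))$-hidden. Indeed, among at most $rk/8$ states, a given index occurs more than $k$ times with probability at most $(e/8)^k\le e^{-k}$. Given indices for which this never happens, the two laws are within $r\delta$.

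*Construction.* Since $L<\sqrt{M/6}$, duality gives laws $\mu_0,\mu_1$ on $\{0,1\}^M$ that agree on every $L$ coordinates and satisfy $o_1-o_0\ge2/3$, where $o_\theta=\mu_\theta(\mathrm{OR}=1)$.

Choose $\theta$ uniformly. Independently for each room, draw $x\sim\mu_\theta$, and draw the beliefs of the $r$ copies behind door $i$ independently from $\mathcal P_{x_i}$. These beliefs define $b_0$. An initial state consists of a uniform room and, independently for each door, a uniform copy and a state from that copy's belief.

One first action pays $v+\Delta(o_0+o_1)/2$ and ends the episode. All others enter the room. The sequences of $j$ actions are mapped onto the doors. The model is deterministic and does not depend on the random choices, and every policy needs at most $1+u(j+rs)$ internal nodes.

*Indistinguishability.* Fix a sample size of at most $rk/8$ for one room. Given $x$, the data behind different doors are independent, with laws $\mathcal Q_{x_i}$. By mixing, $\mathcal Q_0$ and $\mathcal Q_1$ are within $\delta'=r(\delta+e^{-k})$. We can therefore write $\mathcal Q_y=(1-\delta')\mathcal Q+\delta'\mathcal Q'_y$ for $y=0,1$.

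Call a door *exposed* if it uses the second component. Doors are exposed independently of each other and of $x$. Given any exposed set of size at most $L$, the data have the same law for both values of $\theta$. More than $L$ doors are exposed with probability at most $(M\delta')^{L+1}$. Thus a room is $(rk/8,(M\delta')^{L+1})$-hidden.

Mixing over rooms and applying (1) shows that the priors on $b_0$ are $(urk/64,1/4)$-hidden. So with probability at least $3/8$, the planner enters when $\theta=0$ or stays out when $\theta=1$.

*Loss.* Let $f$ be the fraction of rooms whose bits have OR equal to $1$. The optimal value after entering is within $\Delta/8$ of $v+f\Delta$. By Chebyshev's inequality, $|f-o_\theta|\le1/12$ except with probability $36/u\le1/8$. In that case a wrong first action costs at least $\Delta(1/3-1/12-1/8)=\Delta/8$. The expected loss is at least $(3/8-1/8)\Delta/8=\Delta/32$, and some $b_0$ gives at least this loss. ∎

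### Proof of Lemma 4.2

The state is $y\in\{0,1\}^B$, and there are no informative observations. The $j$ actions select a coordinate, which is paid as the reward. Under $\mathcal P_0$ the coordinates are independent fair bits. Under $\mathcal P_1$, one uniformly chosen coordinate has mean $1/2+\Delta$ instead.

For $k'\le\ln B/(8\Delta^2)$ states, the likelihood ratio is an average of $B$ variables. Under $\mathcal P_0$ they are independent, with mean $1$ and second moment $(1+4\Delta^2)^{k'}\le\sqrt B$. The $\chi^2$ divergence is therefore at most $B^{-1/2}$, and the total variation distance is at most $B^{-1/4}$. ∎

### Proof of Lemma 4.3

*Priors.* Put $w=11H^2$. A polynomial of degree at most $H$ within $1/8$ of $1/x$ on $[1,w]$ would be bounded by $9/8$ and would drop by at least $1/4$ on $[1,2]$. Markov's inequality bounds its derivative by $9/40$, so none exists. By duality, there are laws $\nu_0,\nu_1$ on $[1,w]$ with the same first $H$ moments such that $\beta_\theta=\int x^{-1}d\nu_\theta$ satisfy $\beta_0-\beta_1\ge1/4$.

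Draw $x_1,\dots,x_s$ independently from $x^{-1}\nu_\theta(dx)+(1-\beta_\theta)\delta_0$. These two laws have mean $1$ and the same first $H$ moments. Let $X=\sum_zx_z$. Condition on the event that $X/s$ is within $0.01$ of $1$ and the fraction of nonzero $x_z$ is within $0.01$ of $\beta_\theta$. By Hoeffding's inequality and $s\ge H^6$, this event fails with probability at most $e^{-H}$.

The state is $(y,z)$, where $y$ is a fair bit. If $y=0$, then $z$ is uniform on $\{1,\dots,s\}$. If $y=1$, then $z$ has probabilities $x_z/X$. The agent observes $z$ and earns $1$ for guessing $y$.

*Gap.* The optimal value is $1-\frac12\sum_z\min\{1/s,x_z/X\}$. Every nonzero $x_z$ is at least $1$, so this is within $0.01$ of $1-\beta_\theta/2$. The task thus has gap $(\beta_0-\beta_1)/2\ge1/8$.

*Hiding.* Consider counts $N_z\sim\mathrm{Poi}(x_z/(88H))$, before conditioning. Each is obtained by keeping each of $\mathrm{Poi}(H/8)$ items with probability $x_z/w$. Given at most $H$ items, its law depends only on the first $H$ moments of $x_z$. More than $H$ items occur with probability at most $e^{-H}$. The laws of the two count vectors are therefore within $se^{-H}$, and within $(s+2)e^{-H}$ after conditioning.

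The total count is Poisson with mean at least $s/(89H)$, so it exceeds $s/(200H)$ except with probability $e^{-H}$. Listing the items in random order then gives enough independent draws from $(x_z/X)$ to generate the sample of states. The final distance is at most $(s+4)e^{-H}\le e^{-H/2}$. ∎

### Proof of Theorem 3.1

*Lower bound.* Let $L=r=\lceil\ln(8n)\rceil$, and let $j$ be least with $B=|A|^j\ge(40L^3)^4$. For large $n$,
$$|A|^{\lfloor(D-1)/2\rfloor}\ge|A|^{D/4}\ge(\ln n)^{12.5}\ge(40L^3)^4,$$
so $1+2j\le D$. Any remaining steps have zero reward.

Apply Lemma 4.1 to the task of Lemma 4.2, with $\Delta=64\varepsilon$ and $u=\lfloor(n-1)/(j+rj)\rfloor$. As $j$ and $r$ are $O(\ln n)$, we have $u\ge\max\{288,n/(4rj)\}$. Also $k=\ln B/(8\Delta^2)\ge8$, and
$$Mr(\delta+e^{-k})\le14L^3B^{-1/4}<1/e.$$
The left side of (1) is thus at most $2ne^{-L}\le1/4$. So the loss is at least $2\varepsilon$ for every budget up to $urk/64\ge cn\ln|A|/\varepsilon^2$.

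*Upper bound.* Fix $k\ge n$ scenarios and a tree of size at most $n$. Delete the internal nodes that no scenario reaches. For each internal node without internal children, choose a scenario that reaches it. These scenarios are distinct.

Process them in order, recording for each new node on their paths its action and whether the path ends there. The set of chosen scenarios and this record determine the pruned tree. Hence there are at most $(ek/n)^n(2|A|+1)^n$ vectors of returns on the $k$ scenarios. The returns therefore form a class of pseudo-dimension $O(n\ln|A|)$.

For a $[0,1]$-valued class of pseudo-dimension $p$, the expected uniform deviation on $K$ samples is $O(\sqrt{p/K})$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). Following the empirically best tree of size at most $n$ gives the bound. ∎

### Proof of Lemma 5.1

Let $N=\lceil2/\eta\rceil$ and $w=\lceil\sqrt{2|A|N}\rceil$. For $y=|A|\sin^2\alpha$, put
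$$\chi(y)=1-\Bigl(\frac{\sin w\alpha}{w\sin\alpha}\Bigr)^2.$$
This is a polynomial of degree $w-1$ that maps $[0,|A|]$ into $[0,1]$, with $\chi(0)=0$. For $y\ge1/2$ we have $\chi(y)\ge1-|A|/(w^2y)\ge1-1/N$. Markov's inequality gives $\chi(y)\le2w^2y/|A|$.

For $i=1,\dots,N$, let $s_i(x)$ be the probability that the average of $w'$ independent $\{-1,2\}$-valued variables of mean $x$ exceeds $(i-\frac12)/N$. It is a polynomial of degree at most $w'$. By Hoeffding's inequality, some $w'=O(N^2\ln(|A|N))$ ensures that $s_i(x)\ge1/2$ for $x\ge i/N$, and $s_i(x)\le1/(2w^2N)$ for $x\le(i-1)/N$. Set
$$P(x)=\frac1N\sum_{i=1}^N\chi\Bigl(\sum_as_i(x_a)\Bigr).$$
The $i$th summand is at least $1-1/N$ if $\max_ax_a\ge i/N$, and at most $1/N$ if $\max_ax_a\le(i-1)/N$. At most one summand is in neither case. So the error is at most $2/N\le\eta$, and the degree is at most $ww'\le k$.

Finally, expand $P$ in products of Chebyshev polynomials on $[-1,1]^A$, where $|P|\le1$. There are at most $(|A|+1)^k$ products. By orthogonality, each has a coefficient of magnitude at most $2^k$. The monomial coefficients of each product have absolute sum at most $3^k$. The total is at most $(9|A|)^k$. ∎

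### Proof of Lemma 5.2

Fix a history $h$ and put $x=2mp(h)/\tau$. If $h$ is not the root, condition on all points that do not reach $h$. Then $h$ is a node exactly when some point reaching $h$ has a stamp below a threshold fixed by the conditioning.

Consequently, given that $h$ is a node, the number of points reaching it lies stochastically between $\mathrm{Poi}(x)$ and $1+\mathrm{Poi}(x)$. Given their stamps, their scenarios are independent draws conditioned on reaching $h$. Both statements also hold at the root.

Call a node *bad* in any of these cases:

- It is not full, although $p(h)\ge\tau$, so that $x\ge2m$.
- It is full, although $p(h)<\tau/8$, so that $x<m/4$.
- It is full and, for some $a$ and $\tau'\in\{\tau,\tau/8\}$, the particle average of $g(h,a,\phi)+U_{\tau'}(h_{a,\phi})$ differs from $Q_{\tau'}(h,a)$ by more than $\eta$.

By Poisson tail bounds and Hoeffding's inequality, the expected number of bad nodes is at most $(|A|m)^D\cdot5|A|e^{-cm\eta^2}\le\eta$.

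Suppose that no node is bad. We claim that at a node with $j$ steps left,
$$U_\tau(h)-2j\eta\le\hat U(h)\le U_{\tau/8}(h)+2j\eta.$$
If $h$ is not full, then $U_\tau(h)=\hat U(h)=0$. If it is full, then $U_{\tau/8}(h)=\max_aQ_{\tau/8}(h,a)$ and $U_\tau(h)\le\max_aQ_\tau(h,a)$. The claim follows by induction, since averaging and $P$ each add an error of at most $\eta$.

The root is full, so $Q_\tau(a)-2D\eta\le\hat Q(a)\le Q_{\tau/8}(a)+2D\eta$. All these values lie in $[-1,2]$, so the event that some node is bad adds at most $3\eta$ to the error in expectation. ∎

### Proof of Lemma 5.3

Put $q_1=1$ and $q_{j+1}=1+kq_j$. We claim that $\hat U$ at an address with $j$ steps left has an expansion with coefficient sum at most $(18|A|)^{q_j-1}$. Each term uses the proper prefixes of that address and at most $q_j$ other addresses.

For $j=1$, $\hat U$ is itself local. Consider an address with $j+1$ steps left. Each $\hat Q(h,a)$ has coefficient sum at most $2(18|A|)^{q_j-1}$. A monomial of $P$ multiplies at most $k$ of these expansions, so its terms use at most $1+kq_j$ addresses besides the proper prefixes. The coefficient sum is at most
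$$(9|A|)^k\,2^k\,(18|A|)^{k(q_j-1)}=(18|A|)^{q_{j+1}-1}.$$
Multiplying by the indicator that $h$ is full changes neither bound. This proves the claim.

The root value $\hat Q(a)$ is an average and does not apply $P$. Its terms use one address if $d=1$, and at most $1+q_{d-1}\le3k^{D-2}$ otherwise. Its coefficient sum is at most $(18|A|)^q$. ∎

### Proof of Lemma 5.4

*Change of intensity.* Let $\mu$ be the law of one point, and put $x=\kappa\mu(R_I)$. Call a finite set $\xi$ of points *closed* if, when $\xi$ is the entire sample, all its points are particles at $I$. The particles at $I$ of a sample form the set $\xi$ exactly when $\xi$ is a closed subset of the sample and no other point lies in $R_I(\xi)$. The Mecke formula therefore gives, for every $s>0$ and every bounded function $f$ of these particles,
$$\mathbb E_{s\kappa}[f]=\sum_i\frac{(s\kappa)^i}{i!}\int_{\xi\text{ closed}}f(\xi)\,e^{-s\kappa\mu(R_I(\xi))}\mu^i(d\xi)=\mathbb E_\kappa\bigl[f\,s^{N_I}e^{-(s-1)x}\bigr].\tag{2}$$

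*The weight.* Put $J=2mq$ and $\nu=2J$. Let $\Gamma$ have the Gamma distribution with shape $\nu+1$ and scale $1$. Then
$$\omega(i)=\frac{\nu!}{(\nu+i)!}\,\mathbb E[\Gamma^i;\Gamma\le\rho]\le\frac{\rho^i}{i!}.$$
Hence $|W_I|\le t^{mq}e^{t\rho}\le e^{2t\rho}$. Define
$$\Lambda(z)=\sum_{i\ge0}\frac{\nu!\,(-z)^i}{i!\,(\nu+i)!}=\nu!\,z^{-\nu/2}\mathcal J_\nu(2\sqrt z),$$
where $\mathcal J_\nu$ is the Bessel function. The classical bound $|\mathcal J_\nu(w)|\le\min\{1,(w/2)^\nu/\nu!\}$ for $w\ge0$ gives $|\Lambda(z)|\le\min\{1,(\nu^2/z)^J\}$.

Given the first sample, $N'_I\sim\mathrm{Poi}(x)$. With $y=(t-2)x$, termwise summation yields
$$\mathbb E\bigl[(2-t)^{N'_I}\omega(N'_I)\bigr]=e^{-x}\,\mathbb E[\Lambda(\Gamma y);\Gamma\le\rho],\qquad e^{-x}\,\mathbb E\Lambda(\Gamma y)=e^{-(t-1)x}.$$
On the event $\Gamma>\rho\ge\nu$, we have
$$|\Lambda(\Gamma y)|\le\min\{1,(2J/y)^J\}\le3^J(1+y/J)^{-J}.$$
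This event has probability at most $e^{-\rho/2}\,\mathbb Ee^{\Gamma/2}=2^{\nu+1}e^{-\rho/2}$. By (2) with $s=t$, the bias is at most
$$3^J2^{\nu+1}e^{-\rho/2}\ \mathbb E_\kappa\bigl[t^{N_I}e^{-x}(1+y/J)^{-J}\bigr].\tag{3}$$

*The remaining expectation.* Write $(1+y/J)^{-J}=\mathbb Ee^{-\zeta y}$, where $\zeta$ is Gamma with shape $J$ and scale $1/J$. Apply (2) with $s=2+(t-2)\zeta$. Since $t/s\le\max\{1,1/\zeta\}$, the expectation in (3) is
$$\mathbb E_\zeta\,\mathbb E_{s\kappa}\bigl[(t/s)^{N_I}\bigr]\le1+\mathbb E\zeta^{-mq}=1+\frac{J^{mq}}{(J-1)\cdots(J-mq)}\le2^{mq+1}.$$
So (3) is at most $4\cdot288^{mq}e^{-\rho/2}\le e^{8mq-\rho/2}$. ∎

### Proof of Lemma 5.5

Fix both sets of scenarios, and let the first have size $N$. Add a scenario $\phi$, with a fresh stamp, to either set. The value $Y_a$ changes only if the new point lies in the region inspected at some node. Taking such a node of least depth shows that the point would be a particle of a node if it were added to the first sample. We bound the probability of this event over the stamps.

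Fix a history $h$ of depth $j<d$ that $\phi$ reaches. Let $B_0\supseteq\dots\supseteq B_j$ be the subsets of the enlarged first set that reach the successive prefixes of $h$, and put $B_{j+1}=\{\phi\}$. For $h$ to be a node with particle $\phi$, one of the first $m$ elements of $B_{i-1}$ must lie in $B_i$, for every $i\le j+1$.

The $i$th condition has probability at most $m|B_i|/|B_{i-1}|$. It depends only on the set of positions that $B_i$ occupies within $B_{i-1}$. Under a uniformly random order, these sets of positions are independent. So all the conditions hold with probability at most $m^D/(N+1)$.

The scenario $\phi$ reaches at most $|A|^D$ histories of depth less than $d$. Adding it therefore changes $F_a$ by at most $2\|Y_a\|_\infty(|A|m)^D/(N+1)$. Now apply the Poincaré inequality, with total intensity $2\kappa$, and use $\mathbb E(N+1)^{-2}\le2/\kappa^2$. ∎

### Proof of Theorem 3.2

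*Lower bound.* Let $L\ge0$ be the largest integer with $M=6L^2+1\le\sigma^2$ and $L+1\le\ln n/(4\ln\ln n)$. Then $L+1\ge c\min\{\sigma,\ln n/\ln\ln n\}$. Let $j\le D-2$ be least with $|A|^j\ge M$, and set
$$H=\Bigl\lceil\frac{4\ln(8n)}{L+1}\Bigr\rceil,\quad s=H^6,\quad r=\lceil\ln(8n)\rceil,\quad u=\Bigl\lfloor\frac{n-1}{j+rs}\Bigr\rfloor.$$
Since $H\ge16\ln\ln n$, Lemma 4.3 applies for large $n$, with $k=H^5/200\ge\max\{8,H/2\}$. Moreover, $2Mr\le(\ln n)^4\le e^{H/4}$ and $u\ge\max\{288,n/(4rs)\}$.

The left side of (1) is thus at most $n(e^{-H(L+1)/4}+e^{-r})\le1/4$. By Lemma 4.1, the loss is at least $1/256>\varepsilon$ for every budget up to $urk/64$. This budget is of order at least $n/H$, and hence at least $cn(L+1)/\ln n$.

*Upper bound: budget.* The definitions give $\rho\le(D\ln|A|/\varepsilon)^{CD}\sigma$. If $t<2$, then $\ln n<24\rho$, and the upper bound of Theorem 3.1 already has the required form. Otherwise the planner of Section 5.4 uses at most
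$$4\kappa\le192\cdot8^D\,\frac{m\rho\,n}{\varepsilon\ln n}$$
scenarios per step, which also has that form.

*Upper bound: one step.* By Chebyshev's inequality, the cap of $4\kappa$ is exceeded with probability at most $1/(2\kappa)\le\eta$ per step. We may ignore the cap at a total cost of $D\eta$.

Since $t\kappa=2m/\tau_i$, Lemmas 5.2–5.4 and the choice of $\rho$ give
$$Q_{\tau_i}(a)-(2D+4)\eta\le\mathbb EF_a\le Q_{\tau_{i+1}}(a)+(2D+4)\eta.$$
Next, $\|Y_a\|_\infty^2\le e^{6t\rho}=\sqrt n$ and $\kappa\ge48n/\ln n$. The choice of $m$ and the inequality $16m\le\rho\le\ln n$ give
$$16|A|^2(|A|m)^{2D}/\eta^2\le e^m\le n^{1/4}.$$
Lemma 5.5 now yields $\operatorname{Var}F_a\le(\eta/|A|)^2$, so $\mathbb E\max_a|F_a-\mathbb EF_a|\le\eta$. Given the current history, the chosen action $a_i$ therefore satisfies
$$\mathbb E\,Q_{\tau_{i+1}}(a_i)\ge U_{\tau_i}(\text{root})-(4D+10)\eta.\tag{4}$$

*Upper bound: all steps.* Let $u_i$ be the expectation of $U_{\tau_i}(\text{root})$ at step $i$, with $u_D=0$. Let $\alpha_i$ be the expectation of $g(\text{root},a_i,\phi)$ for a fresh scenario $\phi$. This is the gain from taking $a_i$ and then following $\pi_0$, relative to following $\pi_0$ at once. By telescoping, the planner's value is $V_{\pi_0}+\sum_i\alpha_i$.

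Moving the root to a child can only increase $p(h)$ for the descendants of that child, and so can only increase their values $U_{\tau_{i+1}}$. Hence (4) implies $\alpha_i+u_{i+1}\ge u_i-(4D+10)\eta$.

Deleting the nodes with $p(h)<\tau_0$ from a tree of size at most $n$ costs at most $n\tau_0=\varepsilon/2$. Thus $u_0\ge V_n-V_{\pi_0}-\varepsilon/2$. Summing over $i$ and restoring the cap, the planner's value is at least
$$V_n-\varepsilon/2-(4D^2+11D)\eta\ge V_n-\varepsilon.\qquad∎$$

### Proof of Proposition 3.3

The default action ends the episode with no reward. At the first step, the other two actions take a safe reward $\beta$ or enter. After entering, the agent observes a uniform $z\in\{1,\dots,n-1\}$ and uses these two actions to guess a bit $y$, for reward $1$.

Let $f$ be the fraction of scenarios that share their $z$ with another scenario, and put $w=\max\{0,1-\lambda K\}$. Each unshared scenario contributes $w/K$ to the regularized value of entering, and the shared ones contribute between $0$ and $f$ in total. So entering scores within $f$ of $w-\lambda$, while the safe action scores $\beta-\lambda$. Since $\mathbb Ef\le1/16$, we have $f<1/8$ with probability at least $1/2$.

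If $w\le3/4$, take $\beta=7/8$ and let $y$ be a function of $z$. If $w>3/4$, take $\beta=5/8$ and let $y$ be an independent fair bit. In both cases an optimal policy has size at most $n$. When $f<1/8$, DESPOT rejects the optimal first action and loses at least $1/8$. ∎

### Proof of Proposition 3.4

Use Lemma 4.3 with $s=\lfloor n/2\rfloor$ and $H=\lceil4\ln n\rceil$. The task is $(k,1/4)$-hidden with $k\ge cn/\ln n$.

The initial state is fixed. The first action takes the safe reward $v+\Delta/2$ or enters. The next $D-2$ actions select one of $M=|A|^{D-2}$ doors, and the transition through a door draws a task state from that door's belief. Every policy needs at most $D-1+s\le n$ internal nodes.

In case 0, all $M$ beliefs are drawn independently from $\mathcal P_0$. In case 1, one uniformly chosen door uses $\mathcal P_1$ instead. Suppose that the planner takes at most $Mk/4$ samples. In case 0, a uniformly chosen door is sampled more than $k$ times with probability at most $1/4$.

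Couple the first $\lfloor k\rfloor$ draws from that door, and all other randomness, across the two cases. The laws of the first action are then within $1/2$. So in one of the cases it is wrong with probability at least $1/4$, at a cost of at least $3\Delta/8$. The expected loss is at least $3/256>\varepsilon$. ∎
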